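# On the Gap to Full Cooperation of the Gaussian Diamond Relay Channel with a Tree of High-Rate Conferencing Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a half-duplex scalar Gaussian diamond channel in which $N\ge2$ relays confer, for any number of rounds, over a network of rate-limited out-of-band links. Let $\Gamma$ be the smallest total capacity leaving two disjoint node sets that each contain a relay, and let $\lambda^*$ be the optimal first-hop time fraction under full cooperation. For every conferencing network, we prove that the capacity falls short of the full-cooperation bound by at least a constant times $e^{-\Gamma/\lambda^*}$. For every tree whose link rates exceed a constant, we construct a decode-and-forward (DF) scheme that attains this order. All constants depend only on the signal-to-noise ratios and the number of nodes. In particular, when each relay broadcasts to the others at a high rate $C$, the gap has exact order $e^{-2C/\lambda^*}$ for every $N$. In that setting, oblivious compress-and-forward (CF) with Gaussian codebooks leaves a gap of order at least $e^{-NC/((N-1)\lambda^*)}$, and is thus exponentially suboptimal for $N\ge3$. The new scheme describes the received signals with half the usual number of bits, and corrects the likelihoods interactively during decoding.

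## I. Introduction

Relays that pool their received signals act as a single antenna array, but the links that connect them have finite rates. For the diamond channel [2], Huang, Jiang, and Cui [1] modeled these links by conferencing in the sense of Willems [3]. They proposed several one-round schemes for two relays, and observed that their Gaussian DF scheme reaches the full-cooperation bound only with infinite conferencing rates. This raises a basic question: how much conferencing does the best code need to come within a given distance of that bound?

Interactive decoding by cooperating receivers was studied in [4], [5], and outer bounds for two-way conferencing were derived in [6]. Constant-gap approximations such as those in [6], [7] do not answer the question, since the distance of interest tends to zero. For a single one-way link, the question is a quantitative form of Cover's problem [8]. Its Gaussian case was solved by Wu, Barnes, and Özgür [9], and their bound was recovered and generalized in [10]. These bounds show that CF has the optimal order of gap on one link. Related converses for diamond channels without conferencing appear in [11], [12].

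With many receivers, the usual approach is again to compress the observations without using the codebook [13], possibly combining them along the way [14]. The rate loss is then proportional to the compression noise. It is therefore natural to expect that a gap $\delta$ requires every relay but the decoding one to describe its signal with mean square error of order $\delta$.

In this paper, we show that mean square error of order $\sqrt\delta$ is enough when decoding and conferencing are interleaved, and that the resulting tradeoff is optimal. The main results, all for the scalar Gaussian channel with independent noises, are as follows:

1) For any conferencing network and any number of rounds, the gap to full cooperation is at least of order $e^{-\Gamma/\lambda^*}$. The exponent $\Gamma$, defined in (3), involves a pair of cuts.
2) For any tree whose link rates exceed a constant, an interactive DF scheme attains this order. This covers line networks, star networks, and a shared broadcast medium.
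3) On a shared medium with equal high rates and $N\ge3$, oblivious CF with Gaussian codebooks has a strictly smaller exponent, even with unlimited rounds and a rotating decoder. The ratio of the two exponents is at least $2(N-1)/N$.

The scheme uses multistage decoding [15] and dithered quantization [16]. Exchanging derivatives at a common coarse estimate is a familiar device in distributed statistics [17]. Our rule for refining directions with a large second moment is inspired by Cuculescu's projections for matrix martingales [18] and by the clean-up steps in [19]. The rate allocation uses the half-integrality of fractional vertex covers [20], and the converse uses Kaspi's conditioning [21]. To our knowledge, neither the scheme nor the exponent has appeared before.

Section II describes the model. Section III gives the bounds, Section IV compares them numerically, and Section V concludes the paper. The longer proofs are in the appendices.

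We use the following notation. Logarithms are natural and rates are in nats. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the signal-to-noise ratios (SNRs) and the number of nodes. We write $\mathrm{poly}(\ell)$ for a quantity whose absolute value is bounded by a polynomial in $\ell$ with such constant coefficients.

## II. Assumptions and System Model

A source sends a uniform message $W$ to a destination through $N\ge2$ half-duplex relays. Every terminal has one antenna, and there is no direct link. Of $n$ complex channel uses, a fraction $\lambda$ goes to the first hop and the rest to the second. Relay $i$ has SNR $\gamma_i>0$ on the first hop and $\widetilde\gamma_i>0$ on the second. Put

$$\gamma=\sum_i\gamma_i,\qquad \widetilde\gamma=\Big(\sum_i\sqrt{\widetilde\gamma_i}\Big)^2,\qquad \alpha_i=\sqrt{\gamma_i/\gamma}.$$

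After the known phases are removed, the two hops consist of $m=2\lambda n$ and $m'=2(1-\lambda)n$ real symbols:

$$Y_i=\alpha_iX+Z_i,\qquad Y_D=\sum_i\sqrt{\widetilde\gamma_i}\,X_i+Z_D. \tag{1}$$

All noise entries are independent $\mathcal N(0,1)$. The power constraints are $\mathbb E\|X\|^2\le m\gamma$ and $\mathbb E\|X_i\|^2\le m'$. The sum $S=\sum_i\alpha_iY_i=X+Z$, where $Z$ is standard Gaussian, is a sufficient statistic for $X$.

The conferencing network is a directed graph on a finite node set $\mathcal V$ that contains the relays. The other nodes are *routers*, which can compute but have no antenna. Link $(u,v)$ has capacity $C_{uv}\in[0,\infty]$.

Between the two hops, the nodes exchange messages for any finite number of rounds, which may grow with $n$. Each message is a function of its sender's observation and of the messages that the sender has received. The logarithms of the alphabet sizes used on link $(u,v)$ sum to at most $nC_{uv}$. Each relay then forms $X_i$ from everything it knows. As in [1], the conference is out of band and costs no channel uses.

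The capacity $\mathcal C$ is the supremum, over $\lambda$, of the rates $R$ per complex channel use that are achievable with vanishing average error probability. Let $I_1=\log(1+\gamma)$ and $I_2=\log(1+\widetilde\gamma)$. The cut-set bounds $R\le\lambda I_1$ and $R\le(1-\lambda)I_2$ give the full-cooperation bound

$$\mathcal C\le C_{\rm upper}=\frac{I_1I_2}{I_1+I_2}=\lambda^*I_1,\qquad \lambda^*=\frac{I_2}{I_1+I_2}. \tag{2}$$

For $A\subset\mathcal V$, let $\mathrm{out}(A)$ be the total capacity of the links leaving $A$. Define

$$\Gamma=\min\{\mathrm{out}(A)+\mathrm{out}(B):\ A\cap B=\emptyset,\ A\text{ and }B\text{ each contain a relay}\}. \tag{3}$$

The sets $A$ and $B$ need not cover $\mathcal V$. We assume that $\Gamma<\infty$.

A *tree network* is a tree whose leaves are relays, with each edge replaced by two opposite links. Three examples are of particular interest.

- *Two relays.* A single edge gives the network of [1], and $\Gamma=C_{12}+C_{21}$.
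- *Star.* Relay $i$ sends to a central router at rate $C_i$ and receives from it at rate $D_i$. One of the two sets in (3) omits the router, so
$$\Gamma=\min\Big\{\min_i(C_i+D_i),\ \min_{i\ne j}(C_i+C_j)\Big\}. \tag{4}$$
- *Shared medium.* Relay $i$ broadcasts to all the others at rate $C_i$. This is equivalent to a star with $D_i=\infty$, since every relay can then reproduce the router's computations. Here $\Gamma$ is the sum of the two smallest rates.

## III. Capacity Upper Bound and Achievable Rates

In this section, we first bound the capacity for an arbitrary conferencing network. We then give a matching DF scheme for trees, and finally bound the performance of oblivious CF.

### *A. Capacity Upper Bound*

*Theorem 3.1:* There is a constant $c_1>0$ such that, for every conferencing network,

$$\mathcal C\le C_{\rm upper}-c_1e^{-\Gamma/\lambda^*}. \tag{5}$$

*Proof:* See Appendix A. ■

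*Remark 3.1:* The proof compares two descriptions of the signals received in $A$ and $B$. Given the message, the remaining observations, and the conference, these signals are independent. For a nearly optimal code, they must also resemble a correlated Gaussian pair restricted to a product set. The two descriptions agree only if the *product* of the two residual uncertainties is small. This leaves room for both uncertainties to be moderately small, which the next scheme exploits.

### *B. DF Achievable Rate*

**Main idea:** The nodes first agree on an approximation $S^*$ of $S$ with error of size $\sigma$ per symbol. Decoding from $S^*$ would lose a rate of order $\sigma^2$. Instead, the message is decoded in binary layers. The posterior probability of each layer is a smooth function of $S$. Its first-order correction is a sum of inner products, each computable at one node, and sending them reduces the loss to order $\sigma^4$. To make this affordable, we need a code with far fewer layers than dimensions.

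*Lemma 3.1:* For every sufficiently large integer $\ell$, put $k=\ell^8$ and $w=3\ell^7$. There are a random vector $X$ on a finite subset of $\mathbb R^k$ and bits $U_1,\dots,U_w$ with the following properties, where $S=X+Z$ and $Z\sim\mathcal N(0,\mathbf I)$ is independent of $(X,U^w)$:

1) $\mathbb E\|X\|^2<k\gamma$ and $\|X\|\le k$.
2) Given $X$, the bits are independent, and $g_t(X):=\Pr(U_t=1|X)\in\{1/3,2/3\}$.
3) $I(X;S)\ge kI_1/2-O(ke^{-2\ell})$.
4) $H(X|S,U^w)\le e^{-2\ell}$.

*Proof:* See Appendix B. ■

In a tree network, the *tail side* of link $(u,v)$ is the component containing $u$ after the edge $\{u,v\}$ is deleted. Two links *face each other* if their tail sides are disjoint. We call weights $\beta_{uv}\in[0,1]$ *admissible* if the weights of any two facing links sum to at least one.

*Lemma 3.2:* There is a constant $c$ with the following property. Consider a tree network with admissible weights in $\{0,\frac12,1\}$, and let $\ell$ be a sufficiently large integer. Then all nodes can reliably decode a first-hop message of rate $I_1/2-O(e^{-2\ell})$ per real symbol, while link $(u,v)$ carries at most $\beta_{uv}\ell+c$ nats per real symbol. The number of rounds is $O(\ell^7)$.

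*Proof:* See Appendix C. ■

From these two lemmas, we obtain the achievable rate.

*Theorem 3.2:* There are constants $c_0$ and $c_2$ such that every tree network with all link capacities at least $c_0$ satisfies

$$\mathcal C\ge C_{\rm upper}-c_2e^{-\Gamma/\lambda^*}. \tag{6}$$

The rate is achieved by DF, with a number of rounds that does not depend on the block length.

*Proof:* Put

$$c_0=2\lambda^*c,\qquad \ell=\Big\lfloor\frac{\Gamma-2c_0}{2\lambda^*}\Big\rfloor .$$

By increasing $c_2$, we may assume that $\ell$ is large enough for Lemma 3.2. Define

$$\beta_{uv}=\min\Big\{1,\frac{C_{uv}-c_0}{2\lambda^*\ell}\Big\}.$$

Every tail side contains a leaf, and hence a relay. By (3), the capacities of two facing links sum to at least $\Gamma$, so $\beta$ is admissible.

For $\theta\in(0,\frac12)$, round each weight to $0$ if it is below $\theta$, to $1$ if it is above $1-\theta$, and to $\frac12$ otherwise. If a weight is rounded to $0$, then every facing weight is rounded to $1$. The rounded weights are therefore admissible. Their average over uniform $\theta$ is $\beta$.

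Take $\lambda=\lambda^*$, and time-share among the finitely many rounded assignments, using Lemma 3.2 for each. Link $(u,v)$ carries at most $2\lambda^*(\beta_{uv}\ell+c)\le C_{uv}$ nats per channel use. Every relay decodes a message of rate

$$\lambda^*I_1-O(e^{-2\ell})=C_{\rm upper}-O(e^{-\Gamma/\lambda^*}).$$

The relays then send the same Gaussian codeword, which supports every rate below $(1-\lambda^*)I_2=C_{\rm upper}$. ■

*Corollary 3.1:* For every tree network with all link capacities at least $c_0$,

$$C_{\rm upper}-\mathcal C=\Theta\big(e^{-\Gamma/\lambda^*}\big). \tag{7}$$

In particular, on a shared medium with equal rates, the smallest rate per relay that gives a gap of at most $\delta$ is

$$\frac{\lambda^*}{2}\log\frac1\delta+O(1),\qquad \delta\to0. \tag{8}$$

*Remark 3.2:* On a shared medium, the relay weights $(0,1,\dots,1)$ correspond to CF toward one relay. The weights $(\frac12,\dots,\frac12)$ are an average of such assignments only when $N=2$. This is why the advantage over time-shared CF first appears with three relays.

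*Remark 3.3:* Suppose that a node of the conferencing network is itself the destination, as in the uplink of a cloud radio access network. Then (5) and (6) hold with $\lambda^*=1$ and $C_{\rm upper}=I_1$. Lemma 3.2 is unchanged. In Appendix A, replace $(T_A,T_B)$ by the destination's decision $\hat W$. This preserves the factorization (12), and $H(\hat W|W)=o(n)$. By (4), a symmetric star with uplink rate $C$ and downlink rate $D$, both at least $c_0$, then has gap $\Theta(e^{-C-\min\{C,D\}})$. Thus the downlink can double the exponent, and can do no more.

### *C. Limit of Oblivious CF*

Consider a shared medium with rate $C$ per relay. Following the oblivious model of [13], we define *oblivious CF* as follows. The first hop is divided into sub-blocks. Each sub-block has its own conference, with any number of rounds and transcript $T$, and one decoding relay $j$. The conference does not use the codebook, and the sub-block is credited with $I(X;Y_j,T)$ nats, evaluated for i.i.d. $\mathcal N(0,\gamma)$ inputs. We allow the decoded message to be distributed to the other relays for free.

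*Theorem 3.3:* There is a constant $c_3>0$ such that every oblivious CF rate on this shared medium satisfies

$$R_{\rm CF}\le C_{\rm upper}-c_3\exp\Big(-\frac{NC}{(N-1)\lambda^*}\Big). \tag{9}$$

*Proof:* Consider a sub-block of $m_0$ symbols in which a relay $i\ne j$ sends at most $b$ nats. Let $Y_{-i}$ denote the other relay outputs. Then $H(T|Y_{-i})\le b$, so $h(Y_i|Y_{-i},T)\ge h(Y_i|Y_{-i})-b$.

Write $X$ as its linear estimate from all the outputs plus an independent Gaussian error. Given $Y_{-i}$, the variance of the estimate is $s_i=\gamma_i/(1+\gamma-\gamma_i)$ times that of the error. The conditional entropy power inequality gives

$$\frac{m_0}{2}I_1-I(X;Y_j,T)\ge I(X;Y_i|Y_{-i},T)\ge\frac{m_0}{2}\log\big(1+s_ie^{-2b/m_0}\big).$$

Some relay $i$ is the decoder for at most a fraction $1/N$ of the symbols. Sum this bound over the remaining sub-blocks, and use the convexity of $x\mapsto\log(1+s_ie^{-x})$. This yields

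$$\lambda I_1-R_{\rm CF}\ge\frac\lambda2\log\Big(1+s_ie^{-NC/((N-1)\lambda)}\Big).$$

Lemma A.2 in Appendix A now gives (9). ■

## IV. Numerical Results

We evaluate (8) and (9) for a shared medium with balanced hops, so that $\lambda^*=1/2$. Table I lists the additional conferencing rate that each relay needs, asymptotically, for every tenfold reduction of the gap.

**Table I.** Additional bits per channel use per relay for each tenfold reduction of the gap.

| Number of relays $N$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Oblivious CF (lower bound) | 0.83 | 1.11 | 1.25 | 1.49 | 1.64 |
| Proposed DF (optimal) | 0.83 | 0.83 | 0.83 | 0.83 | 0.83 |

For comparison, the one-round common-message DF scheme of [1] has compression noise of order $e^{-C/\lambda}$, which corresponds to 1.66 bits at $N=2$. All these values are slopes as $\delta\to0$ with $N$ fixed. Our constants are not optimized, and we claim no gain at moderate conferencing rates.

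## V. Conclusion

In this paper, we determined the order of the gap to full cooperation for the scalar Gaussian diamond channel with a tree of conferencing links whose rates exceed a constant. The exponent is governed by the smallest capacity of a pair of disjoint cuts. It is attained by exchanging coarse observations and correcting the likelihoods during decoding. On a shared medium with equal rates and at least three relays, oblivious CF with Gaussian codebooks cannot attain it.

The converse holds for every conferencing graph. The exponent for general graphs with cycles, and the leading constant for trees, remain open.

## Appendix A
## Proof of Theorem 3.1

We begin with two lemmas.

*Lemma A.1:* Let $U$ and $V$ be independent real random variables with finite differential entropies, and let $p$ be the density of $U$. Let $\kappa>0$, and let $q_v(u)=a(u)b(v)e^{\kappa uv}$ be a probability density in $u$ for each $v$. If $d=\mathbb E\,D(p\|q_V)<\infty$, then

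$$\kappa\,e^{h(U)+h(V)}\le16e^2\big(d+\sqrt{2d}\big).$$

*Proof:* Put $L(u,v)=\log(p(u)/q_v(u))$, so that $\mathbb EL(U,V)=d$. The negative part of $L$ is at most $(q_v/p-1)^+$. By Pinsker's and Jensen's inequalities, its mean is at most $\sqrt{d/2}$. Hence $\mathbb E|L|\le d+\sqrt{2d}$, as in [22].

For an independent copy $(U',V')$,

$$L(U,V')+L(U',V)-L(U,V)-L(U',V')=\kappa(U-U')(V-V').$$

Thus $\kappa\,\mathbb E|U-U'|\,\mathbb E|V-V'|\le4\mathbb E|L|$. The Laplace density maximizes entropy under an absolute moment constraint, so $\mathbb E|U-u|\ge e^{h(U)}/(2e)$ for every $u$. The same holds for $V$, and the claim follows. ■

*Lemma A.2:* Let $x\ge0$, $a>0$, and $0\le R\le\min\{\lambda I_1,(1-\lambda)I_2\}$. Suppose that either $\lambda<\lambda^*/2$ or $\lambda I_1-R\ge ae^{-x/\lambda}$. Then

$$C_{\rm upper}-R\ge\min\big\{C_{\rm upper}/2,\ a\lambda^*e^{-1/\lambda^*}\big\}\,e^{-x/\lambda^*}.$$

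*Proof:* Put $\delta=C_{\rm upper}-R$. If $\delta\ge C_{\rm upper}/(2+2x)$, the claim follows from $1+x\le e^{x/\lambda^*}$.

Otherwise, $R\le\lambda I_1$ gives $\lambda\ge\lambda^*(1-\delta/C_{\rm upper})\ge\lambda^*/2$. Therefore

$$\frac x\lambda\le\frac{x(1+2\delta/C_{\rm upper})}{\lambda^*}\le\frac{x+1}{\lambda^*}.$$

Also, $R\le(1-\lambda)I_2$ gives $\lambda\le\lambda^*+\delta/I_2$, so $\lambda I_1-R\le\delta/\lambda^*$. Combining these bounds with the hypothesis proves the claim. ■

Now fix a sequence of codes of rate $R>0$ and time fraction $\lambda$, with vanishing error probability. Let $A$ and $B$ attain the minimum in (3).

**Output distribution:** Let $P$ be the law induced by the code, and put $\mathbf Y=(Y_1,\dots,Y_N)$. Let $Q_{\mathbf Y}$ be the output law for i.i.d. $\mathcal N(0,\gamma)$ inputs. The formula for the divergence between Gaussians and the power constraint give

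$$I(W;\mathbf Y)+D(P_{\mathbf Y}\|Q_{\mathbf Y})=\mathbb E\,D(P_{\mathbf Y|W}\|Q_{\mathbf Y})\le n\lambda I_1.$$

By Fano's inequality,

$$D(P_{\mathbf Y}\|Q_{\mathbf Y})\le n(\lambda I_1-R)+o(n). \tag{10}$$

Define $\gamma_A=\sum_{i\in A}\gamma_i$ and $Y_A=\sum_{i\in A}\sqrt{\gamma_i/\gamma_A}\,Y_i$, with sums over relays, and define $\gamma_B$ and $Y_B$ likewise. Let $Y_0$ collect the outputs outside $A\cup B$, together with the components of the outputs in $A$ and $B$ that are orthogonal to these two combinations.

Then $(Y_A,Y_B,Y_0)$ is an orthogonal transform of $\mathbf Y$. Given $(W,Y_0)$, the vectors $Y_A$ and $Y_B$ are independent Gaussians with identity covariance. The precision matrix of one symbol under $Q$ is $\mathbf I-\gamma\alpha\alpha^T/(1+\gamma)$. Hence the only factor of its density that couples $y_A$ and $y_B$ is

$$e^{\kappa\langle y_A,y_B\rangle},\qquad \kappa=\frac{\sqrt{\gamma_A\gamma_B}}{1+\gamma}\ge\frac{\min_i\gamma_i}{1+\gamma}. \tag{11}$$

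**Transcript:** Let $T_0$ consist of all messages on links leaving $A$ or leaving $B$, so that $H(T_0)\le n\Gamma$. Split $Z_D=Z'+Z''$ into independent Gaussian vectors with variance $1/2$ per entry, and put

$$T_A=\sum_{i\in A}\sqrt{\widetilde\gamma_i}X_i+Z',\qquad T_B=\sum_{i\in B}\sqrt{\widetilde\gamma_i}X_i+Z'',\qquad T=(T_0,T_A,T_B).$$

At every point of the conference, the nodes outside $A\cup B$ can be simulated from $Y_0$ and the earlier part of $T_0$. Each message leaving $A$ is therefore a function of $Y_A$, $Y_0$, and the earlier part of $T_0$. The relay inputs in $A$ are functions of $(Y_A,Y_0,T_0)$. The same statements hold for $B$. Thus the conditional density of $T$ factors as

$$p(t|y_A,y_B,y_0)=f_A(t,y_A,y_0)\,f_B(t,y_B,y_0), \tag{12}$$

with bounded factors.

Moreover, $Y_D$ is a function of $(Y_0,T)$, so $H(W|Y_0,T)=o(n)$. Put $J=(W,Y_0,T)$. By (12), $Y_A$ and $Y_B$ are independent given $J$. The Gaussian capacity bound, applied to $T_A$ and $T_B$, gives

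$$I(Y_A,Y_B;T|W,Y_0)\le n(\Gamma+c'),\qquad c'=2\log(1+2\widetilde\gamma).$$

Consequently,

$$h(Y_A|J)+h(Y_B|J)\ge m\log(2\pi e)-n(\Gamma+c'). \tag{13}$$

**Reduction to one dimension:** Extend $Q$ to $T$ by the kernel (12). Let

$$d_n=\frac1m\,\mathbb E\,D\big(P_{Y_A|J}\,\big\|\,Q_{Y_A|Y_B,Y_0,T}\big),$$

where the expectation is under $P$. Since $P_{Y_A|J}=P_{Y_A|Y_B,J}$, the chain rule and (10) give

$$md_n\le D(P_{\mathbf Y}\|Q_{\mathbf Y})+I(W;Y_A|Y_B,Y_0,T)\le n(\lambda I_1-R)+o(n). \tag{14}$$

Expand $md_n$ by the chain rule over the coordinates of $Y_A$. By (11) and (12), for fixed $(y_0,t)$ the $Q$-density of $Y_A$ given $Y_B$ is proportional to $a(y_A)e^{\kappa\langle y_A,y_B\rangle}$ for some function $a$. After conditioning on $Y_{A,<j}$, the $Q$-density of $Y_{A,j}$ does not depend on $Y_{B,<j}$.

Given $J_j=(J,Y_{A,<j},Y_{B,>j})$, this density thus has the form required by Lemma A.1, with $u=y_{A,j}$ and $v=y_{B,j}$. Under $P$, these two coordinates are independent given $J_j$, and

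$$\sum_j\big[h(Y_{A,j}|J_j)+h(Y_{B,j}|J_j)\big]=h(Y_A|J)+h(Y_B|J).$$

Apply Lemma A.1 conditionally, and average over $J_j$ and $j$. Jensen's inequality on both sides, together with (13), gives

$$d_n+\sqrt{2d_n}\ge\frac{\pi\kappa}{8e}\exp\Big(-\frac{\Gamma+c'}{2\lambda}\Big).$$

By (14), $\limsup d_n\le d:=(\lambda I_1-R)/(2\lambda)\le I_1/2$. Since $d$ is bounded by a constant, $d+\sqrt{2d}=O(\sqrt d)$. For $\lambda\ge\lambda^*/2$, it follows that $\lambda I_1-R$ is at least a positive constant times $e^{-\Gamma/\lambda}$. Lemma A.2 completes the proof. ■

## Appendix B
## Proof of Lemma 3.1

We take a random code slightly above capacity and divide it into subcodes slightly below capacity.

**Codebook generation:** Put $\tau=\ell^5$, $\gamma'=\gamma-e^{-2\ell}$, and $I'=\frac12\log(1+\gamma')$. Draw independent $\mathcal N(0,\gamma'\mathbf I)$ codewords indexed by

$$(J_1,J_2)\in\{0,1\}^{3\tau}\times\{1,\dots,\lceil e^{kI'-\tau}\rceil\}.$$

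They are almost surely distinct, and their number $L$ satisfies $e^{kI'+\tau}\le L\le e^{O(k)}$. Let $X$ be a uniformly chosen codeword. Pass each bit of $J_1$ through $\ell^2$ independent binary symmetric channels with crossover probability $1/3$. The $3\tau\ell^2=w$ outputs are $U_1,\dots,U_w$, which gives property 2.

**Analysis:** Let $\imath$ be the information density of $k$ channel uses with $\mathcal N(0,\gamma')$ inputs. Then $\imath-kI'$ is a sum of $k$ independent terms, each distributed as $\sqrt{\gamma'/(1+\gamma')}$ times a product of two independent standard Gaussians. Therefore

$$\mathbb Ee^{\theta(\imath-kI')}\le(1-\theta^2)^{-k/2}\le e^{k\theta^2},\qquad|\theta|\le\tfrac12. \tag{15}$$

Let $Q'=\mathcal N(0,(1+\gamma')\mathbf I)$. Jensen's inequality, applied to the codewords that were not sent, gives the usual soft-covering estimate [23]. With $\log(1+x)\le x^\theta/\theta$ and $\theta=\tau/(2k)$, its average over codebooks satisfies

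$$\mathbb E\,D(P_S\|Q')\le\mathbb E\log(1+e^{\imath}/L)\le2\ell^3e^{-\ell^2/4}.$$

Next, decode $J_2$ from $(S,J_1)$ by comparing the information density with the threshold $kI'-\tau/2$. By (15) and the union bound, the average error probability is at most $e^{-\ell^2/16}+2e^{-\tau/2}$.

The average codeword energy has mean $k\gamma'$ and variance $2k\gamma'^2/L$. It is thus within $e^{-2\ell}$ of $k\gamma'$ with probability tending to one. A given codeword has norm above $k$ with probability exponentially small in $k^2$. Since $L\le e^{O(k)}$, all norms are at most $k$ with probability tending to one.

By Markov's inequality, we can fix a codebook with these two properties whose divergence and error probability are at most four times the bounds above. Property 1 follows. Property 3 follows from the identity

$$I(X;S)=kI'+\frac{\mathbb E\|X\|^2-k\gamma'}{2(1+\gamma')}-D(P_S\|Q').$$

Finally, majority decisions recover $J_1$ from $U^w$ with error probability at most $3\tau e^{-\ell^2/18}$. Hence $X$ can be recovered from $(S,U^w)$ with error probability exponentially small in $\ell^2$. Since $\log L=O(k)$, Fano's inequality gives property 4. ■

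## Appendix C
## Proof of Lemma 3.2

Take $(X,U^w)$ from Lemma 3.1, and put $\sigma=e^{-\ell/2}$. We first describe and analyze the conference for one inner block of $k$ symbols, assuming that all nodes know $U^{t-1}$ at stage $t$. An outer code will then supply this knowledge.

**Choice of the root:** By admissibility, the tail sides of the links of weight zero intersect pairwise. Pairwise intersecting subtrees of a tree have a common node. Choose such a node as the root $r$, or choose any node if no link has weight zero. Every link directed toward $r$ then has weight $\frac12$ or $1$.

Call a node *active* if it is the root or if the link to its parent has weight $\frac12$. Let $\nu$ be the number of active nodes. For an active node $v\ne r$, every link on the path from $r$ to $v$ faces the link from $v$ to its parent. Each link on that path therefore has weight at least $\frac12$.

**Coarse conferencing:** To *round $z$ with step $s$*, a node sends the integer $j$ nearest to $z/s-\zeta$, and the reconstruction is $s(j+\zeta)$. Here $\zeta$ is a fresh public dither, uniform on $[-\frac12,\frac12]$. The error divided by $s$ is uniform on the same interval. It is independent of the source variables, the channel outputs, and all earlier dithers.

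Starting from the leaves, each node $v$ adds $\alpha_vY_v$ to the reconstructions received from its children, where a router adds zero. It rounds the sum coordinatewise and passes the result to its parent. The step is $\sigma$ at active nodes and $\sigma^2$ at the others. The root's own rounded sum is called $S^*$, and is forwarded unchanged to all active nodes.

Let $E_v$ be the rounding error at $v$, which $v$ knows. Then

$$S=S^*+E+F,\qquad E=\sum_{v\text{ active}}E_v,\qquad F=\sum_{v\text{ not active}}E_v. \tag{16}$$

We always have $\|E\|\le\mathrm{poly}(\ell)\sigma$ and $\|F\|\le\mathrm{poly}(\ell)\sigma^2$.

Each sum that is rounded has mean energy $O(k)$. An integer vector in $k$ dimensions with mean energy at most $ka^2$ has entropy at most $k\log(1+a)+O(k)$. Thus these messages can be coded with expected length at most $k\beta_{uv}\ell+O(k)$ nats on link $(u,v)$.

**Conferencing at stage $t$:** All further messages are forwarded to every node. Define

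$$p_t(s)=\Pr(U_t=1|S=s,U^{t-1}).$$

Let $\pi_t$ be the posterior law of $X$ given $(S=s,U^t)$, evaluated at $s=S^*$. Put

$$\mu_t=\mathbb E_{\pi_t}X,\qquad M_t=\mathbb E_{\pi_t}XX^T,$$

$$a_t=\mathbb E_{\pi_{t-1}}\big[(g_t(X)-p_t(S^*))X\big],\qquad H_t=\mathbb E_{\pi_{t-1}}\big[(g_t(X)-p_t(S^*))XX^T\big].$$

At stage $t$, every active node can compute $\mu_{t-1}$, $M_{t-1}$, $a_t$, and $H_t$.

The active nodes maintain a common matrix $G_t$ and private vectors $\xi_{v,t}$ such that $E_v-\sigma G_t\xi_{v,t}$ is known to all of them. Initially, $G_0=\mathbf I$ and $\xi_{v,0}=E_v/\sigma$. Each stage has three steps.

1) *Refinement.* Choose, by a fixed rule, orthonormal eigenvectors $b_j$ of $G_{t-1}^TM_{t-1}G_{t-1}$, with eigenvalues $\eta_{t,j}$. For each $j$ with $\eta_{t,j}>2$, every active node $v$ rounds $\langle b_j,\xi_{v,t-1}\rangle$ with step $\eta_{t,j}^{-1/2}$ and sends the result. It forms $\xi_{v,t}$ by replacing each of these components with the corresponding normalized rounding error.

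   Let $\Lambda_t$ multiply each such $b_j$ by $\eta_{t,j}^{-1/2}$ and fix the other eigenvectors. Put $G_t=G_{t-1}\Lambda_t$. Since $\xi_{v,t-1}-\Lambda_t\xi_{v,t}$ has been made public, the invariant is preserved. In particular,
$$E=K_t+\sigma G_t\xi_t,\qquad\xi_t=\sum_{v\text{ active}}\xi_{v,t}, \tag{17}$$
where $K_t$ is known to all active nodes. By construction,
$$\|G_t\|\le1,\qquad G_t^TM_{t-1}G_t\preceq2\mathbf I. \tag{18}$$
Each stage adds at most $k/4$ to $\|\xi_{v,t}\|^2$, so $\|\xi_{v,t}\|\le\mathrm{poly}(\ell)$.

2) *Inner products.* Each active node sends $\langle a_t,E_v\rangle$, $\langle\mu_{t-1},E_v\rangle$, and $\langle H_tK_t,E_v\rangle$, rounded without dither to multiples of $\sigma^3$. These numbers are bounded by $\mathrm{poly}(\ell)$, so this takes $O(\ell)$ nats.

3) *Estimation.* Using the rounded inner products, the root evaluates
$$p_t(S^*)+\langle a_t,E\rangle\big(1-\langle\mu_{t-1},E\rangle\big)+\langle H_tK_t,E\rangle-\tfrac12K_t^TH_tK_t+\frac{\nu\sigma^2}{24}\mathrm{Tr}(G_t^TH_tG_t). \tag{19}$$
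It clips the result to $[1/3,2/3]$ and calls it $\hat p_t$.

**Reference law:** Let $\Omega$ be the array of all normalized errors of the dithered roundings, with independent dummy entries for refinements that are not performed. Its entries are i.i.d. uniform on $[-\frac12,\frac12]$ and independent of $(X,U^w,Z)$. The vector $d=E+F$ is a function of $\Omega$.

Let $\phi$ be the standard Gaussian density on $\mathbb R^k$. The true density of $(X,U^w,S^*,\Omega)$ is $p(x,u^w)\phi(s^*+d-x)$. Let $\widetilde{\mathbb E}$ denote expectation under the *reference* density $p(x,u^w)\phi(s^*-x)$.

For large $\ell$, the ratio of the true density to the reference density is at most $\exp(\|Z\|\|d\|+\|d\|^2/2)\le2$ whenever $\|Z\|\le k$. Also, $\Pr(\|Z\|>k)\le e^{-k}$. Hence every function $f$ of $(X,U^w,S^*,\Omega)$ with $0\le f\le\mathrm{poly}(\ell)$ satisfies

$$\mathbb Ef\le2\widetilde{\mathbb E}f+\mathrm{poly}(\ell)e^{-k}. \tag{20}$$

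Under the reference law, $\pi_t$ is the actual posterior given $\mathcal F_t=(S^*,U^t)$. Thus $\mu_t$ and $M_t$ are martingales, and $\widetilde{\mathbb E}\,\mathrm{Tr}M_0\le k\gamma$. Moreover, $\Omega$ is independent of $\mathcal F_w$.

Refinement replaces orthonormal components by fresh entries of $\Omega$. By induction, $\xi_{v,t}$ therefore has covariance $\mathbf I/12$ given $\mathcal F_w$, and

$$\xi_t=A_t\Omega,\qquad A_tA_t^T=\nu\mathbf I, \tag{21}$$

where $A_t$ is determined by $\mathcal F_{t-1}$.

**Conferencing rate:** Consider the potential $\mathrm{Tr}(G^TMG)$. Replacing $G_{t-1}$ by $G_t$, with $M=M_{t-1}$, lowers it by $\sum_{j:\eta_{t,j}>2}(\eta_{t,j}-1)$. Replacing $M_{t-1}$ by $M_t$ then preserves its reference expectation, because $G_t$ is determined by $\mathcal F_{t-1}$. Since the potential is nonnegative,

$$\widetilde{\mathbb E}\sum_{t=1}^w\ \sum_{j:\eta_{t,j}>2}(\eta_{t,j}-1)\le\widetilde{\mathbb E}\,\mathrm{Tr}M_0\le k\gamma. \tag{22}$$

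Encode each refinement integer $z$ with a prefix code of length $O(\log(2+|z|))$. We have $|z|\le1+\sqrt{\eta_{t,j}}\,|\langle b_j,\xi_{v,t-1}\rangle|$. Given $\mathcal F_{t-1}$, the reference expectation of the resulting length bound is $O(\log\eta_{t,j})=O(\eta_{t,j}-1)$.

The sum of these length bounds is always at most $\mathrm{poly}(\ell)$. By (20) and (22), all refinements together have true expected length $O(k)$. The inner products cost a further $O(w\ell)=O(k)$ nats.

**Estimation error:** We show that

$$\sum_{t=1}^w\mathbb E\big(p_t(S)-\hat p_t\big)^2=O(k\sigma^4). \tag{23}$$

Moving the observation from $S^*$ to $S^*+d$ tilts the posterior by $e^{\langle x,d\rangle}$. Since $|\langle x,d\rangle|\le\mathrm{poly}(\ell)\sigma$ for every codeword,

$$\begin{aligned}p_t(S)-p_t(S^*)&=\frac{\mathbb E_{\pi_{t-1}}\big[(g_t(X)-p_t(S^*))e^{\langle X,d\rangle}\big]}{\mathbb E_{\pi_{t-1}}e^{\langle X,d\rangle}}\\&=\langle a_t,d\rangle\big(1-\langle\mu_{t-1},d\rangle\big)+\tfrac12d^TH_td+\mathrm{poly}(\ell)\sigma^3.\end{aligned}$$

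Every quadratic term involving $F$ can be absorbed in the remainder. Put $B_t=G_t^TH_tG_t$. By (17),

$$E^TH_tE=2\langle H_tK_t,E\rangle-K_t^TH_tK_t+\sigma^2\xi_t^TB_t\xi_t.$$

Clipping cannot increase the error, since $p_t(S)\in[1/3,2/3]$. Comparison with (19) gives

$$|p_t(S)-\hat p_t|\le|\langle a_t,F\rangle|+\frac{\sigma^2}{2}\Big|\xi_t^TB_t\xi_t-\frac\nu{12}\mathrm{Tr}B_t\Big|+\mathrm{poly}(\ell)\sigma^3. \tag{24}$$

For a symmetric matrix $B$, direct expansion shows that $\Omega^TB\Omega$ has mean $\mathrm{Tr}B/12$ and variance at most $\|B\|_F^2/72$. The vector $F$ has mean zero and covariance at most $|\mathcal V|\sigma^4\mathbf I/12$. By (21) and (24),

$$\widetilde{\mathbb E}\big(p_t(S)-\hat p_t\big)^2\le O(\sigma^4)\,\widetilde{\mathbb E}\big[\|a_t\|^2+\|B_t\|_F^2\big]+\mathrm{poly}(\ell)\sigma^6. \tag{25}$$

It remains to sum the two norms. Bayes' rule gives

$$(a_t,H_t)=\rho_t\,(\mu_t-\mu_{t-1},\ M_t-M_{t-1}), \tag{26}$$

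where $\rho_t=p_t(S^*)$ if $U_t=1$ and $\rho_t=p_t(S^*)-1$ otherwise. In both cases $|\rho_t|\le1$. Orthogonality of martingale increments yields

$$\sum_t\widetilde{\mathbb E}\|a_t\|^2\le\widetilde{\mathbb E}\|\mu_w\|^2\le k\gamma. \tag{27}$$

For the second norm, define

$$\Delta_t=(\mathbf I+M_{t-1})^{-1/2}(M_t-M_{t-1})(\mathbf I+M_{t-1})^{-1/2}.$$

By (18), $\|(\mathbf I+M_{t-1})^{1/2}G_t\|^2\le3$. Together with (26), this gives $\|B_t\|_F\le3\|\Delta_t\|_F$.

Property 2 of Lemma 3.1 gives $\frac12\le\pi_t/\pi_{t-1}\le2$, and hence $M_{t-1}/2\preceq M_t\preceq2M_{t-1}$. The eigenvalues of $\Delta_t$ therefore lie in $[-\frac12,1]$. On this interval $\log(1+x)\le x-x^2/4$, so

$$\log\det(\mathbf I+M_t)-\log\det(\mathbf I+M_{t-1})\le\mathrm{Tr}\Delta_t-\tfrac14\|\Delta_t\|_F^2.$$

The trace has reference expectation zero, and $\log\det(\mathbf I+M_w)\ge0$. Summing over $t$ gives

$$\sum_t\widetilde{\mathbb E}\|B_t\|_F^2\le36\,\widetilde{\mathbb E}\log\det(\mathbf I+M_0)\le36k\gamma. \tag{28}$$

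Now (20), (25), (27), and (28) prove (23).

**Information rate:** Given the relay outputs, the dithers, and $U^{t-1}$, the bit $U_t$ is Bernoulli with parameter $p_t(S)$. The estimate $\hat p_t$ is a function of these same variables. For $\hat p\in[1/3,2/3]$, the divergence between Bernoulli laws with parameters $p$ and $\hat p$ is at most $\frac92(p-\hat p)^2$. Bounding entropy by cross-entropy gives

$$H(U_t|\hat p_t,U^{t-1})\le H(U_t|S,U^{t-1})+\tfrac92\,\mathbb E\big(p_t(S)-\hat p_t\big)^2. \tag{29}$$

Given $U^w$, evaluating the posterior at $S^*$ instead of $S$ multiplies the odds against the true codeword by at most $e^{2k\|d\|}\le2$. Since $\log(1+2x)\le2\log(1+x)$, the cross-entropy bound and property 4 give

$$H(X|S^*,U^w)\le2H(X|S,U^w)\le2e^{-2\ell}. \tag{30}$$

By (23), (29), (30), and property 3,

$$\sum_{t=1}^wI(U_t;\hat p_t|U^{t-1})+I(X;S^*|U^w)\ge I(X;S)-O(k\sigma^4)\ge\frac k2I_1-O(ke^{-2\ell}). \tag{31}$$

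**Encoding and decoding:** Use a random superposition code over a growing number of inner blocks, with $\ell$ fixed. Its $w+1$ layers are drawn successively according to $p(u_t|u^{t-1})$ and $p(x|u^w)$. Give each layer a rate slightly below its term on the left of (31), or rate zero if that term vanishes.

The nodes run the coarse conference on every inner block. For $t=1,\dots,w$, they run stage $t$ on every inner block. The root then decodes layer $t$ from the values $\hat p_t$ and the earlier layers, and sends the decoded message to all nodes. Finally, the root decodes the last layer from the values $S^*$ and distributes that message too. These decoded messages cost at most $kI_1/2$ nats per inner block on each link.

Until the first decoding error, this process coincides with the one in which the true earlier layers are supplied. In that process, averaged over the codebooks and dithers, the inner blocks are i.i.d. with the law analyzed above. An incorrect codeword of a layer is conditionally independent of the root's observations given the earlier layers. The usual random coding bound therefore makes the error probability of each of the $w+1$ layers tend to zero.

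Concatenate each type of variable-length conferencing message across the inner blocks, and give it a fixed length slightly above its mean. By the law of large numbers, the probability of an overflow tends to zero. By property 1, so does the probability that the source codeword violates the power constraint. In that event the source sends zero. We can thus fix codebooks and dithers for which the total error probability tends to zero.

Link $(u,v)$ carries $k\beta_{uv}\ell+O(k)$ nats per inner block, and each of the $w$ stages takes $O(1)$ rounds. Dividing by $k$ and using (31) proves the lemma. ■
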